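# Upon Reflection: A Short Proof of Lipschitz-Driven Coverage for Spatial Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts often need to know how a response is associated with a covariate in places where the response was never measured. Burt, Berlinghieri, Bates, and Broderick gave a confidence interval for this problem that tolerates a misspecified linear model and nonrandom locations. We give a simpler proof of their coverage theorem. The usual argument locates the least favorable bias by showing that coverage is monotone in the size of the bias. We replace that step with one reflection of the real line, checked by factoring two differences of squares. We also shorten the longer part of their analysis, which treats an unknown noise variance. There, one projection replaces a compactness argument and a uniform law of large numbers, and the asymptotic guarantee becomes an explicit finite-sample bound. The interval is unchanged, and we add no assumptions.

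## 1 Introduction

Environmental and health measurements are rarely taken exactly where conclusions are needed. An ecologist may have surveyed tree cover in one set of places and want its association with aridity in another. If the true relationship is nonlinear, the best linear summary differs between the two sets, and an interval that ignores the difference can badly undercover. Burt et al. [1] address this problem by assuming that the mean response is Lipschitz in space and widening their interval to allow for the largest possible bias. Their main theorem gives finite-sample coverage when the noise variance is known. Two companion results give asymptotic coverage when it is estimated.

We aim to prove these guarantees with as little machinery as possible. We first describe what the existing arguments require.

**The Original Argument.** In [1], the estimation error is written as a bounded bias plus Gaussian noise. A separate lemma then minimizes coverage over the bias. It reduces to nonnegative bias by symmetry, argues that coverage decreases there, and evaluates the endpoint.

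**Bias-Aware Inference.** The same construction appears in the general theory of Donoho [2]. The shortest treatment we know is that of Armstrong and Kolesár [3, Section 2.2]; see also [4, Section 5.3]. These accounts take as known that the Gaussian probability of an interval decreases as its center moves away from zero. That fact is the substance of the theorem (Section 4). To complete the proof, one either cites Anderson's inequality [5] or uses symmetry, differentiates the coverage function, and determines the sign of the derivative.

**Empirical Process Arguments.** For unknown variance, [1] uses the residuals of Lipschitz least squares. The consistency proof truncates the Lipschitz class, applies the Arzelà–Ascoli theorem, and establishes a uniform law of large numbers. Coverage is then deduced from Slutsky's lemma.

**Our Contribution.** We prove the main theorem of [1] by reflecting the event used to calibrate the interval onto the event that the interval covers. The proof needs no auxiliary lemma, derivative, minimization over the bias, or reduction by sign. Reflection is a classical device, and the derivative proof is already short, so the saving here is in steps and prerequisites more than in length. The saving is much larger for unknown variance, where we bound the estimator directly using two chi-squared variables. No proof below relies on a result from the papers cited. Appendix A gives further attribution.

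## 2 Problem Setup

We recall the data, assumptions, and estimand of [1].

**Data.** Let $(\mathcal S,d)$ be a metric space. We observe source data $(S_n,X_n,Y_n)_{n=1}^N$ and target data $(S^\star_m,X^\star_m)_{m=1}^M$, with locations in $\mathcal S$, covariates in $\mathbb R^P$, and real responses. The target responses $Y^\star_m$ are unobserved, and all locations are fixed. The target covariates form the rows of $X^\star\in\mathbb R^{M\times P}$. For a function $g$ on $\mathcal S$, we write $g(S)$ and $g(S^\star)$ for the column vectors of its values at the source and target locations.

**Data-Generating Process.** The four assumptions are those of [1].

**Assumption 1.** Covariates are determined by location: $X_n=\chi(S_n)$ and $X^\star_m=\chi(S^\star_m)$ for some $\chi:\mathcal S\to\mathbb R^P$.

**Assumption 2.** For some $f:\mathcal S\to\mathbb R$, we have $Y=f(S)+\epsilon$ and $Y^\star=f(S^\star)+\epsilon^\star$. The entries of $\epsilon$ and $\epsilon^\star$ are independent $\mathcal N(0,\sigma^2)$ variables.

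**Assumption 3.** The matrix $X^\star$ has rank $P$.

**Assumption 4.** The function $f$ belongs to $\mathcal F_L$, the class of real $L$-Lipschitz functions on $\mathcal S$.

We take $\sigma>0$. The noiseless case is immediate (Appendix B.3).

**The Estimand.** The best linear summary at the targets is the minimizer of
$$
\mathbb E\|Y^\star-X^\star\theta\|_2^2=\|f(S^\star)-X^\star\theta\|_2^2+M\sigma^2 .
$$
By the normal equations, its $p$th coefficient is
$$
\theta^\star_p=w f(S^\star),\qquad w=e_p^{\mathrm T}(X^{\star\mathrm T}X^\star)^{-1}X^{\star\mathrm T}.
$$

## 3 Lipschitz-Driven Inference by Reflection

We now describe the interval of [1] and state its guarantees, first for known and then for unknown variance. Complete proofs are in Appendix C.

**Point Estimation.** Given a weight matrix $\Psi\in\mathbb R^{M\times N}$, set $v=w\Psi$ and $\hat\theta_p=vY$. The default in [1] assigns each target to its nearest source. We allow any $\Psi$ chosen independently of the noise. If $\Psi$ is random, for example through tie-breaking, we condition on it.

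**Confidence Intervals.** Define the bias bound and the standard error by
$$
B=\sup_{g\in\mathcal F_L}|wg(S^\star)-vg(S)|,\qquad c=\sigma\|v\|_2 .
$$
For $\alpha\in(0,1)$, the interval of [1, Algorithm 1] is $I=[\hat\theta_p-R,\hat\theta_p+R]$, where
$$
R=B+c\Delta,\qquad \Phi(\Delta)-\Phi(-2B/c-\Delta)=1-\alpha, \tag{1}
$$
and $\Phi$ is the standard normal distribution function. If $c=0$, we set $R=B$. If $B=\infty$, the interval is the whole line, so we may assume $B<\infty$.

Since $\Phi(-x)=1-\Phi(x)$, Equation (1) says that
$$
F_c(R)=1-\alpha,\qquad\text{where}\quad F_c(r)=\Phi\Big(\frac{B+r}{c}\Big)-\Phi\Big(\frac{B-r}{c}\Big). \tag{2}
$$
The function $F_c$ is continuous and strictly increasing, with $F_c(0)=0$ and $F_c(\infty)=1$. So $R$ exists, is unique, and is positive.

In words, $R$ is chosen so that $\mathcal N(0,c^2)$ noise falls within $R$ of the *largest* bias with probability $1-\alpha$. The interval covers when the noise falls within $R$ of the *actual* bias. Reflection about the midpoint of the two biases exchanges these windows. Points that lie only in the first window end up at least as close to zero as they began, so their density does not decrease. This observation proves the main theorem of [1], namely its Theorem 7 and the version for general weights, Theorem 11.

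**Theorem 5.** *Under Assumptions 1–4, $\Pr(\theta^\star_p\in I)\ge1-\alpha$ for every $\alpha\in(0,1)$.*

See Appendix C.1 for the proof.

**Estimation of the Noise Variance.** When $\sigma$ is unknown, [1] replaces it with the nonnegative square root $\hat\sigma_N$ of
$$
\hat\sigma_N^2=\inf_{g\in\mathcal F_L}\frac1N\|Y-g(S)\|_2^2 .
$$
To analyze this infimum, we group nearby sources and subtract the mean within each group. This one linear operation nearly annihilates every Lipschitz function at once. It removes only one degree of freedom per group from the noise.

**Proposition 6.** *Take Assumptions 2 and 4. Suppose the sources can be partitioned into at most $K$ groups, each of diameter at most $\delta$. Then*
$$
\mathbb E\Big|\frac{\hat\sigma_N}{\sigma}-1\Big|\le\rho_N:=\frac3{\sqrt N}+\frac KN+\frac{2L\delta}{\sigma}.
$$
*If $\mathcal S$ is totally bounded, then for any source locations the groups can be chosen so that $\rho_N\to0$. Hence $\hat\sigma_N^2\to\sigma^2$ in probability. On the Euclidean cube $[-A,A]^D$, they can be chosen so that*
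$$
\rho_N\le\big(4+8AL\sqrt D/\sigma\big)\,N^{-1/(D+1)} .
$$

This result contains [1, Proposition 8]. We prove it in Appendix C.2.

Let $\hat I$ be the interval computed with $\hat\sigma_N$ in place of $\sigma$. Whenever $\hat\sigma_N$ is close to $\sigma$, the interval $\hat I$ contains a known-variance interval of slightly lower level. We can then apply Theorem 5 at that level, even though $\hat\sigma_N$ and $\hat\theta_p$ use the same data.

**Corollary 7.** *Under Assumptions 1–4, with $\rho_N$ as in Proposition 6,*
$$
\Pr(\theta^\star_p\in\hat I)\ge1-\alpha-2\sqrt{\rho_N}.
$$
*In particular, if $\mathcal S$ is totally bounded, then $\liminf_{N\to\infty}\Pr(\theta^\star_p\in\hat I)\ge1-\alpha$.*

The proof is in Appendix C.3. The second statement gives the asymptotic validity in [1, Corollary 9]. The bound is uniform over $f\in\mathcal F_L$, the targets, and $\Psi$, so $M$ need not stay fixed as $N$ grows.

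## 4 An Example

A small example shows what these results can and cannot say. Take $\mathcal S=[-1,1]$, $M=P=1$, and $\chi\equiv1$. Put the target at $1$ and every source at $0$, and use nearest-neighbor weights. Let $f(s)=bs$ with $|b|\le L$. Then $B=L$, $c=\sigma$, and the bias is $b$.

**Known Variance.** At $b=B$, coverage is exactly $1-\alpha$, so Theorem 5 is sharp. Moreover, every $R>0$ arises from some $\alpha$. The theorem therefore implies that, for $\xi\sim\mathcal N(0,\sigma^2)$,
$$
\Pr(|\xi-b|\le R)\ge\Pr(|\xi-B|\le R)\qquad\text{whenever }|b|\le B .
$$
Any proof of the theorem must establish this inequality or cite it. Apart from identifying the bias and the noise, our proof does nothing else.

**Unknown Variance.** Let $b=0$, $L=3\sigma$, and $\alpha=0.05$. Equation (1) forces $\Delta>0$, so $\hat I$ always has radius at least $3\sigma$. Its coverage is at least $2\Phi(3)-1>0.99$ for every $N$. The appendix of [1] writes asymptotic validity as a limit equal to $1-\alpha$. This example shows that it must be read as a lower bound, as in Corollary 7.

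## 5 Discussion

The guarantees for Lipschitz-driven intervals follow from a reflection and a projection. The proofs also show where each assumption enters. Theorem 5 uses smoothness only to bound the bias, and its reflection step uses only that the density of the weighted noise decreases with distance from zero. Proposition 6 uses smoothness only within small groups of sources. We have not tried to optimize the rates, and the bound in Corollary 7 can be uninformative at practical sample sizes.

## References

[1] D. R. Burt, R. Berlinghieri, S. Bates, and T. Broderick. Smooth sailing: Lipschitz-driven uncertainty quantification for spatial association. *NeurIPS*, 2025. arXiv:2502.06067.

[2] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.

[3] T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89(3):1141–1177, 2021. Section numbers refer to the December 2018 version of arXiv:1712.04594.

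[4] S. Shirota. Functional-specific information borrowing under limited overlap. arXiv:2610.41753, 2026.

[5] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

[6] G. W. Imbens and C. F. Manski. Confidence intervals for partially identified parameters. *Econometrica*, 72(6):1845–1857, 2004.

[7] M. Zou and P. Ding. Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183, 2026.

[8] A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. *Duke Mathematical Journal*, 43:245–268, 1976.

[9] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14(3):860–872, 1986.

[10] C. King, T. Bzik, and P. Parker. Estimating pure-error from near replicates in design of experiments. *Journal of Quality Technology*, 54(1), 2022.

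[11] X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

## Appendix A Extended Related Work

**Intervals That Allow for Bias.** The estimand, the interval, and the variance estimator studied here are those of [1]. We also keep its decomposition of the error into bias and noise, which is standard [2, 3]. Equation (1) has the form of the Imbens–Manski critical value equation [6], and the same calibration has recently been used in meta-analysis [7]. Asymptotic validity of bias-aware intervals with estimated variances is developed in [3].

**Monotonicity and Reflection.** The inequality in Section 4 is a one-dimensional case of Anderson's inequality [5]. Comparing two sets by pairing points across a mirror is the idea behind two-point symmetrization [8] and reflection coupling [9]. We claim neither the inequality nor the device as new. Using the device here also avoids a small gap in the proof of [1, Lemma 6]. That proof infers that a difference of two functions decreases from the fact that each function decreases. The conclusion is true, but it requires a comparison of densities.

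**Variance Estimation from Near Replicates.** Within-group sums of squares are a classical way to estimate noise from nearly repeated design points; see [10]. We use one only inside the proof, as a lower bound for the Lipschitz residual. Wang [11] studies how much Lipschitz least squares reduces the residual by fitting noise, and obtains sharp risk rates through a more involved multiscale analysis. Coverage does not require that precision.

## Appendix B Implementation Details

These remarks connect our statements to the computations in [1]. Appendix C does not depend on them.

### B.1 Computing the Bias Bound

Our proofs use only that $B$ is a nonrandom upper bound on the absolute bias. So they apply to the output of the transport linear program in [1] without any appeal to Kantorovich–Rubinstein duality.

To see this, suppose the rows of $\Psi$ sum to one, as they do for nearest neighbors. Place mass $w_m$ at each $S^\star_m$ and mass $-v_n$ at each $S_n$. The total mass is zero. For any plan $\pi$ transporting the positive masses to the negative ones, and any $g\in\mathcal F_L$,
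$$
|wg(S^\star)-vg(S)|=\Big|\sum_{s,s'}\pi(s,s')\big(g(s)-g(s')\big)\Big|\le L\sum_{s,s'}\pi(s,s')\,d(s,s').
$$
Every feasible plan, including the optimal one, therefore gives a finite and valid bound.

### B.2 Computing the Critical Value

For $c>0$, Equation (1) gives $\Phi(\Delta)-\Phi(-\Delta)\le1-\alpha\le\Phi(\Delta)$. Hence $\Delta\in[\Phi^{-1}(1-\alpha),\Phi^{-1}(1-\alpha/2)]$. No smaller radius is valid for all biases in $[-B,B]$, because at bias $B$ a radius $0\le r<R$ has coverage $F_c(r)<1-\alpha$. These facts recover the remaining assertions of [1, Lemma 6].

### B.3 The Noiseless Case

If $\sigma=0$, taking $g=f$ shows that $\hat\sigma_N=0$. Both intervals then have radius $B$ and cover with probability one.

## Appendix C Proofs

### C.1 Proof of Theorem 5

Write $\theta^\star_p-\hat\theta_p=b-\xi$, where $b=wf(S^\star)-vf(S)$ and $\xi=v\epsilon\sim\mathcal N(0,c^2)$. Since $f\in\mathcal F_L$, we have $|b|\le B$. This settles the case $c=0$. For $c>0$, let
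$$
J=[b-R,\,b+R],\qquad J'=[B-R,\,B+R].
$$
The interval covers exactly when $\xi\in J$, and $\Pr(\xi\in J')=1-\alpha$ by (2).

The reflection $x\mapsto y=b+B-x$ exchanges $J$ and $J'$, so it maps $J'\setminus J$ onto $J\setminus J'$. For $x\in J'\setminus J$,
$$
(B-b)(x-y)=(x-b)^2-(x-B)^2>0 .
$$
Both $B-b$ and $B+b$ are nonnegative, so $x>y$ and
$$
x^2-y^2=(B+b)(x-y)\ge0 .
$$
Thus the density of $\xi$ is at least as large at $y$ as at $x$. Reflection preserves length, so $\Pr(\xi\in J\setminus J')\ge\Pr(\xi\in J'\setminus J)$. Adding $\Pr(\xi\in J\cap J')$ to both sides gives $\Pr(\xi\in J)\ge1-\alpha$. $\square$

### C.2 Proof of Proposition 6

Let $k\le K$ be the number of nonempty groups. Let $Q$ subtract from each entry of a vector in $\mathbb R^N$ the mean over its group. Then $Q$ is an orthogonal projection of rank $N-k$.

For $g\in\mathcal F_L$, the function $h=f-g$ varies by at most $2L\delta$ within a group. So every entry of $Qh(S)$ is at most $2L\delta$ in absolute value, and
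$$
\|Y-g(S)\|_2\ge\|Q\epsilon+Qh(S)\|_2\ge\|Q\epsilon\|_2-2L\delta\sqrt N .
$$
Take the infimum over $g$ for a lower bound on $\hat\sigma_N$, and take $g=f$ for an upper bound. We obtain
$$
\sqrt U-\frac{2L\delta}{\sigma}\le\frac{\hat\sigma_N}{\sigma}\le\sqrt V,\qquad U=\frac{\|Q\epsilon\|_2^2}{N\sigma^2},\quad V=\frac{\|\epsilon\|_2^2}{N\sigma^2}.
$$
The variables $NU$ and $NV$ are chi-squared with $N-k$ and $N$ degrees of freedom. Hence $\mathbb EU=1-k/N$ and $\mathbb EV=1$, and $U$ and $V$ each have variance at most $2/N$. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$,
$$
\mathbb E\Big|\frac{\hat\sigma_N}{\sigma}-1\Big|\le\mathbb E|U-1|+\mathbb E|V-1|+\frac{2L\delta}{\sigma}\le\frac kN+2\sqrt{\frac2N}+\frac{2L\delta}{\sigma}\le\rho_N .
$$

If $\mathcal S$ is totally bounded, then for each $\delta>0$ a single $K$ works for all $N$. Letting $N\to\infty$ and then $\delta\to0$ shows that $\rho_N$ can be made to tend to zero. Consistency follows from Markov's inequality.

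On $[-A,A]^D$, use $K=j^D$ equal subcubes, where $j=\lfloor N^{1/(D+1)}\rfloor\ge\frac12N^{1/(D+1)}$. Then $\delta=2A\sqrt D/j$. The three terms of $\rho_N$ are at most $N^{-1/(D+1)}$ times $3$, $1$, and $8AL\sqrt D/\sigma$, respectively. $\square$

### C.3 Proof of Corollary 7

If $v=0$, then $\hat I=I$ and Theorem 5 applies. So assume $c>0$. Put $\eta=\sqrt{\rho_N}$. We may assume $\eta\le\frac12$ and $\alpha+\eta<1$, since otherwise the claimed lower bound is negative.

For any real $a$, the derivative of $t\mapsto\Phi(ae^{-t})$ is at most $\sup_z|z|\Phi'(z)=(2\pi e)^{-1/2}<\frac14$ in absolute value. Applying this bound to both terms in (2) gives
$$
|F_s(r)-F_c(r)|\le\tfrac12|\log(s/c)|\qquad\text{for all }s>0,\ r\in\mathbb R. \tag{3}
$$

Let $\hat c=\hat\sigma_N\|v\|_2$, and let $\hat R$ be the radius of $\hat I$. By Proposition 6 and Markov's inequality, the event $E=\{|\hat\sigma_N/\sigma-1|\le\eta\}$ fails with probability at most $\rho_N/\eta=\eta$. On $E$, we have $\hat c>0$ and $|\log(\hat c/c)|\le2\eta$. So (3) gives
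$$
F_c(\hat R)\ge F_{\hat c}(\hat R)-\eta=1-\alpha-\eta .
$$
Because $F_c$ is strictly increasing, on $E$ the interval $\hat I$ contains the known-variance interval of level $1-\alpha-\eta$. By Theorem 5, the latter misses $\theta^\star_p$ with probability at most $\alpha+\eta$. Adding the probability that $E$ fails gives $\Pr(\theta^\star_p\notin\hat I)\le\alpha+2\eta$.

When $\mathcal S$ is totally bounded, choosing groups with $\rho_N\to0$ gives the asymptotic statement. $\square$
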